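\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\MT}{\mathsf{MT}}
\newcommand{\lc}{\preceq_{\mathrm{c}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\bary}{bary}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
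\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sharp uniqueness and stability for $q$-Bass martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The $q$-Bass problem selects the martingale transport whose kernels have maximal covariance with a reference measure $q$. Tschiderer proved duality and uniqueness when $q$ vanishes on small sets. We give a quantitative form of this theorem for every square-integrable $q$: up to dimensional constants, we determine the largest possible distance between two $\eps$-optimal transports. Uniqueness holds for all marginals if and only if $q$ vanishes on delta-convex hypersurfaces. The best possible rate $\sqrt{\eps}$ holds if and only if a convex analogue of the Fisher information of $q$ is finite.

\smallskip
\noindent We then let the marginals vary. On the line the optimizer is $\frac12$-H\"older in adapted Wasserstein distance, without irreducibility and with one constant for all atomless $q$. The exponent is optimal for each such $q$. In higher dimensions we obtain a rate at strictly irreducible pairs.

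\medskip
\noindent\textit{MSC 2020 subject classifications:} Primary 60G42, 49Q22; secondary 60G44.

\medskip
\noindent\textit{Keywords and phrases:} martingale optimal transport, Bass martingale, error bound, adapted Wasserstein distance
\end{abstract}

\section{Introduction}

\subsection{Martingale optimization problem}

Write $\PP_2(\Rd)$ for the square-integrable probability measures on $\Rd$, and fix $q\in\PP_2(\Rd)$. For $\mu,\nu\in\PP_2(\Rd)$ in convex order, $\mu\lc\nu$, let $\MT(\mu,\nu)$ be the set of their couplings $\pi(dx,dy)=\pi_x(dy)\,\mu(dx)$ such that $\pi_x$ has barycenter $\bary(\pi_x)=x$ for $\mu$-a.e.\ $x$. Tschiderer \cite{Tsc24} introduced the problem
\begin{equation}\label{primal}
P^q(\mu,\nu)\coloneqq\sup_{\pi\in\MT(\mu,\nu)}J(\pi),\qquad J(\pi)\coloneqq\int\MCov(\pi_x,q)\,\mu(dx),
\end{equation}
where $\MCov(p,q)$ is the maximum of $\E\ip YZ$ over $Y\sim p$ and $Z\sim q$. His main theorem \cite[Theorem 1.1]{Tsc24} assumes that $q$ vanishes on all sets of Hausdorff dimension at most $d-1$. It states that \eqref{primal} has exactly one optimizer and that
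\begin{equation}\label{dual}
P^q(\mu,\nu)=\inf_{\psi\in L^1(\nu)\text{ convex}}\DD(\psi),\qquad
\DD(\psi)\coloneqq\int\psi\,d\nu-\int(\psi^*\star q)^*\,d\mu .
\end{equation}
Here $\psi^*$ is the convex conjugate and $(v\star q)(a)\coloneqq\int v(a+z)\,q(dz)$.

We address three questions which this theorem leaves open. How far apart can two nearly optimal transports be? For which $q$ is the optimizer always unique? How fast can it move with the marginals?

\subsection{Duality with a sharp error bound}

Call $\pi\in\MT(\mu,\nu)$ \emph{$\eps$-optimal} if $J(\pi)\ge P^q(\mu,\nu)-\eps$. With $W_k$ denoting the Wasserstein distances, we compare transports with the same first marginal by
\[
\dist(\pi,\pi')\coloneqq\int W_1(\pi_x,\pi'_x)\,\mu(dx).
\]
Fix $r\in[2,\infty]$. Let $\|\rho\|_r$ be the $L^r(\rho)$-norm of $y\mapsto|y|$, and put $\beta_h\coloneqq\frac12(\delta_h+\delta_{-h})$. To $q$ we attach the functions
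\begin{align}
\omega_r(t)&\coloneqq\sup\big\{\MCov(\rho,q*\beta_h)-\MCov(\rho,q)\colon |h|=t,\ \|\rho\|_r\le1\big\},\label{omega}\\
\Phi_r(\eps)&\coloneqq\inf_{t>0}\frac{\eps+\omega_r(t)}{t},\qquad\eps\ge0 .
\end{align}
They do not involve the marginals or the martingale constraint.

A martingale transport $\pi$ is \emph{generated} by a proper lower semicontinuous convex function $\psi$ if, for $\mu$-a.e.\ $x$, there are $a\in\Rd$ and random variables $Y\sim\pi_x$, $Z\sim q$ with $Y\in\partial\psi^*(a+Z)$ a.s. The $q$-Bass martingales constructed in \cite{Tsc24} are of this form.

\begin{theorem}\label{A}
Let $q\in\PP_2(\Rd)$ be arbitrary and let $r\in[2,\infty]$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For all $\mu\lc\nu$ in $\PP_2(\Rd)$, the problem \eqref{primal} is attained and \eqref{dual} holds.
\item Let $\|\nu\|_r\le1$ and $\eps\ge0$, and let $\pi\in\MT(\mu,\nu)$ be $\eps$-optimal. Then
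\[
\dist(\pi,\pi')\le3\sqrt d\;\Phi_r(\eps)
\]
in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\pi'\in\MT(\mu,\nu)$ is $\eps$-optimal;
\item $\pi'\in\MT(\mu,\nu')$, where $\|\nu'\|_r\le1$, is generated by some $\psi\in L^1(\nu)$ with $\DD(\psi)\le P^q(\mu,\nu)+\eps$.
\end{enumerate}
\item For every $\eps>0$ there are $\mu\lc\nu$ with $\|\nu\|_r\le1$ and $\eps$-optimal $\pi,\pi'\in\MT(\mu,\nu)$ such that
\[
\dist(\pi,\pi')\ge\frac{\Phi_r(\eps)}{5(d+1)} .
\]
\end{enumerate}
\end{theorem}

Part (1) is a routine consequence of \cite{Tsc24}; the new content is in (2) and (3). A dilation of the marginals multiplies $J$ and $\dist$ by the same factor, so the case $r=2$ covers every pair $\mu\lc\nu$ in $\PP_2(\Rd)$.

\subsection{Uniqueness and the square-root rate}

Two properties of $q$ govern the behavior of $\Phi_r$ near zero. Let $\mathcal V$ be the set of convex $C^2$ functions on $\Rd$ with bounded first and second derivatives.

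\begin{definition}
The measure $q$ is \emph{regular} if every convex $v\colon\Rd\to\R$ is differentiable $q$-a.e. Its \emph{convex Fisher constant} is
\[
I_r(q)\coloneqq\sup\Big\{\int\Delta v\,dq\colon v\in\mathcal V,\ \|\nabla v\|_{L^r(q)}\le1\Big\}\in(0,\infty].
\]
\end{definition}

By Zaj\'\i\v cek's theorem \cite{Zaj79}, $q$ is regular if and only if it vanishes on all delta-convex hypersurfaces, that is, rotated graphs of differences of convex functions of $d-1$ variables. This is weaker than the hypothesis of \cite{Tsc24}. For $d=1$ it only says that $q$ has no atoms.

Suppose that $q$ has a density $f$. Integration by parts bounds $I_2(q)^2$ by the Fisher information $4\int|\nabla\sqrt f|^2$, and $I_\infty(q)$ by the total variation $|Df|(\Rd)$. In particular $I_2(\gamma)\le\sqrt d$ for the standard Gaussian measure $\gamma$.

\begin{theorem}\label{B}
Let $q\in\PP_2(\Rd)$ and $r\in[2,\infty]$.
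\begin{enumerate}[label=\textup{(\arabic*)}]
\item The following are equivalent: \eqref{primal} has a unique optimizer for all $\mu\lc\nu$ in $\PP_2(\Rd)$; $\Phi_r(0)=0$; $q$ is regular.
\item If $I_r(q)<\infty$, then in both cases of Theorem \ref{A}\textup{(2)} we have
\begin{equation}\label{sqrt}
\dist(\pi,\pi')\le4\sqrt{I_r(q)\,\eps}.
\end{equation}
Moreover, $q$ then has a density in $L^{d/(d-1)}(\Rd)$, read as $L^\infty$ if $d=1$.
\item For every $q$ we have $\liminf_{\eps\downarrow0}\Phi_r(\eps)^2/\eps\ge 2I_r(q)/d$.
\end{enumerate}
Consequently, a bound $O(\sqrt\eps)$ holds uniformly over all marginals with $\|\nu\|_r\le1$ if and only if $I_r(q)<\infty$, and no $q$ admits a uniform bound $o(\sqrt\eps)$.
\end{theorem}

If $\|\nu\|_2\le1$, an optimizer for another reference measure $q'$ is $2W_2(q,q')$-optimal for $q$. So these bounds also control the effect of perturbing or discretizing $q$.

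\subsection{Dependence on the marginals}

For $\pi\in\MT(\mu,\nu)$ and $\pi'\in\MT(\mu',\nu')$, the adapted Wasserstein distance is
\[
\AW(\pi,\pi')\coloneqq\inf_\chi\int\big(|x-x'|+W_1(\pi_x,\pi'_{x'})\big)\,\chi(dx,dx'),
\]
where $\chi$ runs through the couplings of $\mu$ and $\mu'$. In view of Theorem \ref{A}, one might expect the stability of the optimizer to deteriorate as $q$ becomes rough. On the line this does not happen. We write $Q_\rho$ for the quantile function of $\rho$.

\begin{theorem}\label{C}
Let $q\in\PP_2(\R)$ be atomless. Let $\mu\lc\nu$ and $\mu'\lc\nu'$ satisfy $\|\nu\|_2,\|\nu'\|_2\le R$, and put $\eta\coloneqq W_1(\mu,\mu')+W_1(\nu,\nu')$. The corresponding optimizers $\hat\pi,\hat\pi'$ satisfy
\begin{equation}\label{line}
\int_0^1W_1\big(\hat\pi_{Q_\mu(u)},\hat\pi'_{Q_{\mu'}(u)}\big)\,du\le12\sqrt{R\eta},
\end{equation}
and hence $\AW(\hat\pi,\hat\pi')\le14\sqrt{R\eta}$. There is no atomless $q$ for which the exponent $\frac12$ of $\eta$ can be increased.
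\end{theorem}

For $d\ge2$ the optimizer can be discontinuous in the marginals, even for $q=\gamma$ and at an irreducible pair \cite[Theorem 1.5]{BHP26}. Here $(\mu,\nu)$ is \emph{irreducible} if every product $A\times B$ with $\mu(A)\nu(B)>0$ is charged by some element of $\MT(\mu,\nu)$. A further condition is therefore needed. Fix a compact set $K\subset\Rd$. For $\mu\lc\nu$ with $\mu(K)=1$ put
\begin{equation}\label{kappa}
\kappa(\mu,\nu)\coloneqq\inf\Big\{\int f\,d\nu-\int f\,d\mu\colon f\colon\Rd\to\R\text{ convex},\ \diam\partial f(K)=1\Big\}.
\end{equation}
This number is positive under \emph{strict irreducibility}, that is, when $(\mu,\nu)$ is irreducible and $K$ lies in the interior of $\conv\supp\nu$; see Lemma \ref{kap}.

\begin{theorem}\label{D}
Let $q\in\PP_2(\Rd)$ be centered. Take $k=2$ and $b=\|q\|_2$, or, if $q$ has compact support, $k=1$ and $b=\|q\|_\infty$. Let $\mu\lc\nu$ and $\mu'\lc\nu'$ satisfy $\mu(K)=\mu'(K)=1$ and $\|\nu\|_r,\|\nu'\|_r\le1$. Assume that
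\[
\kappa\coloneqq\kappa(\mu,\nu)>0\qquad\text{and}\qquad\eta\coloneqq W_1(\mu,\mu')+W_k(\nu,\nu')\le\kappa/2 .
\]
Then any optimizers $\hat\pi,\hat\pi'$ of the two problems satisfy
\[
\AW(\hat\pi,\hat\pi')\le\eta+3\sqrt d\;\Phi_r(\eps),\qquad\eps\coloneqq b\,(1+2/\kappa)\,\eta .
\]
If $I_r(q)<\infty$, they also satisfy $\AW(\hat\pi,\hat\pi')\le\eta+4\sqrt{I_r(q)\,\eps}$. For $k=1$, $r=\infty$ and each $d\ge2$, the exponent $\frac12$ in the latter bound cannot be increased in general, even if $\kappa$ stays bounded away from zero.
\end{theorem}

Centering $q$ only changes $J$ by a constant. We leave open whether the exponent is optimal for $k=2$.

\subsection{Related literature}

The Gaussian case of \eqref{primal} originates in \cite{BBHK20}, and its duality theory in \cite{BBST23}. Existence of $q$-Bass martingales, conjectured in \cite{Tsc24}, was established by Acciaio and Marini \cite{AM26} on the line and by Ercan \cite{Erc26} in all dimensions; see \cite{Mar26} for state-dependent references. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP26} showed that a Bass martingale with non-integrable potential need not be optimal. This is why Theorem \ref{A} requires $\psi\in L^1(\nu)$. We do not use the relaxed dual problem of \cite{Tsc24}.

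The closest predecessor of \eqref{sqrt} is Ercan's deficit inequality \cite[Section 1.10]{Erc26}. It controls a stronger, quadratic distance, but assumes a uniformly log-concave $\nu$ and a reference which is Gaussian or obeys a curvature bound. Our estimates need only a moment of $\nu$. For classical quadratic transport, regularity was identified by Gigli \cite{Gig11} as the exact hypothesis of Brenier's theorem. Strong convexity and quantitative uniqueness in that setting are studied in \cite{DM23,CDM24,For26}.

Continuity of the optimizer in the marginals was known without a rate: on the line from \cite{BJMP23}, see also \cite[Theorem 1.3]{AM26}, and at strictly irreducible pairs from \cite[Corollary 1.11]{Erc26} and \cite[Proposition 2.6]{BHP26}. Martingale transport in general is unstable for $d\ge2$ \cite{BJ22}. Rates for the values of linear problems under a non-degeneracy condition appear in \cite{MW26}. The quantity \eqref{kappa} is adapted from \cite{CMS25} and \cite[Lemma 2.7]{BHP26}.

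The proof of Theorem \ref{C} turns \eqref{primal} into a problem for matrices with given row and column sums, similar to that of maximum entropy matrices \cite{Bar10}. Switching along cycles goes back to Ryser \cite{Rys57}. Related stability estimates are known for uniquely determined binary images \cite{Dal09} and for ``tame'' margins \cite{LM24}.

\section{Proof of the error bound}

Throughout, $q\in\PP_2(\Rd)$ and $r\in[2,\infty]$ are fixed, and $\gamma^s$ is the centered Gaussian law with covariance $sI_d$. The function $\MCov$ is symmetric. In each argument it is concave, and positively homogeneous under dilations. Gluing and H\"older's inequality give
\begin{equation}\label{lip}
|\MCov(p,\rho)-\MCov(p',\rho)|\le\min\big\{\|\rho\|_2W_2(p,p'),\ \|\rho\|_\infty W_1(p,p')\big\}.
\end{equation}
We also use Kantorovich duality \cite[Theorems 1.3 and 2.9]{Vil03}: for $p,\rho\in\PP_2(\Rd)$,
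\begin{equation}\label{kant}
\MCov(p,\rho)=\min_\psi\Big(\int\psi\,dp+\int\psi^*\,d\rho\Big),
\end{equation}
where $\psi$ runs through the proper lower semicontinuous convex functions.

A \emph{family} is a measurable map $u\mapsto p_u\in\PP_2(\Rd)$ on a probability space $(S,\lambda)$ whose \emph{intensity} $\int p_u\,\lambda(du)$ lies in $\PP_2(\Rd)$. The kernel of a martingale transport is a family over $(\Rd,\mu)$. We extend $J$ and $\dist$ to families by integrating against $\lambda$, and set
\[
\Gamma(p,p')\coloneqq J\big(\tfrac12(p+p')\big)-\tfrac12J(p)-\tfrac12J(p').
\]

\subsection{Duality for an arbitrary reference}

For a proper convex $\psi$ put $\varphi^\psi\coloneqq(\psi^*\star q)^*$. Taking expectations in $\ip Y{a+Z}\le\psi(Y)+\psi^*(a+Z)$ gives, for $p\in\PP_2(\Rd)$ with $\psi\in L^1(p)$,
\begin{equation}\label{fy}
\MCov(p,q)\le\int\psi\,dp+(\psi^*\star q)(a)-\ip a{\bary(p)},\qquad a\in\Rd .
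\end{equation}
Minimizing over $a$ we get
\begin{equation}\label{fy2}
\MCov(p,q)\le\int\psi\,dp-\varphi^\psi(\bary(p)).
\end{equation}
If $\pi$ is generated by $\psi$, then for a.e.\ $x$ we have $\psi\in L^1(\pi_x)$ and \eqref{fy2} is an equality for $p=\pi_x$. Indeed, $\psi(Y)+\psi^*(a+Z)=\ip Y{a+Z}$ is then integrable, and so is each summand, since $\psi$ and $\psi^*$ have affine minorants.

Let $\mathcal C$ be the set of convex $\psi$ with $c_1+\frac12|\cdot|^2\le\psi\le c_2(1+|\cdot|^2)$ for some constants $c_1,c_2$. The only result we take from \cite{Tsc24} is that $P^q(\mu,\nu)=\inf_{\mathcal C}\DD$ for absolutely continuous $q$ (Propositions 2.1 and 2.7 there).

\begin{lemma}\label{duality}
Let $\mu\lc\nu$ in $\PP_2(\Rd)$. Then \eqref{primal} is attained, \eqref{dual} holds, and the infimum there may be restricted to $\mathcal C$. If a family $p$ has intensity $\nu$ and $u\mapsto\bary(p_u)$ has law $\mu$, then $J(p)\le P^q(\mu,\nu)$.
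\end{lemma}

\begin{proof}
For such a family, integrating \eqref{fy2} shows that $\DD(\psi)$ is well defined and at least $J(p)$, for each convex $\psi\in L^1(\nu)$. By Jensen's inequality $\psi^*\star q\le\psi^*\star(q*\gamma^s)$, so replacing $q$ by $q*\gamma^s$ can only increase $\DD(\psi)$. Hence, by \eqref{lip},
\[
\inf_{\mathcal C}\DD\le P^{q*\gamma^s}(\mu,\nu)\le P^q(\mu,\nu)+\|\nu\|_2\sqrt{sd}.
\]
Letting $s\downarrow0$ proves everything except attainment.

By measurable selection of optimal couplings, $P^q(\mu,\nu)$ is the supremum of $\E\ip YZ$ over the laws of triples with $\Law(X,Y)\in\MT(\mu,\nu)$ and $(X,Z)\sim\mu\otimes q$. The three marginals are fixed and square-integrable. So this set of laws is weakly compact and the objective is continuous on it.
\end{proof}

\subsection{A midpoint inequality}

The upper bounds rest on the following observation. A mixture of two different laws gains covariance when noise is added to $q$, because the noise can be used to choose between them.

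\begin{lemma}\label{mid}
Let $p_0,p_1\in\PP_2(\Rd)$ and $\bar p\coloneqq\frac12(p_0+p_1)$. Choose $Z\sim q$ and $Y_i\sim p_i$ with $\E\ip{Y_i}Z=\MCov(p_i,q)$ for $i=0,1$. Let $N$ be symmetric, square-integrable and independent of $(Z,Y_0,Y_1)$. Then
\[
\tfrac12\E|\ip{Y_1-Y_0}N|\le\MCov\big(\bar p,q*\Law(N)\big)-\tfrac12\MCov(p_0,q)-\tfrac12\MCov(p_1,q).
\]
\end{lemma}

\begin{proof}
Let $\sigma=1$ if $\ip{Y_1-Y_0}N\ge0$, and $\sigma=-1$ otherwise. Take an independent fair sign $\xi$. Let $Y=Y_1$ if $\xi=1$, and $Y=Y_0$ otherwise, so that $Y\sim\bar p$. The sign $\xi\sigma$ is fair and independent of $(Z,Y_0,Y_1,N)$, hence $Z+\xi\sigma N\sim q*\Law(N)$. Finally,
\[
\E\ip Y{Z+\xi\sigma N}=\tfrac12\E\ip{Y_0+Y_1}Z+\tfrac12\E|\ip{Y_1-Y_0}N| .\qedhere
\]
\end{proof}

For $G\sim\gamma$ and $w\in\Rd$ we have
\begin{equation}\label{c0}
|w|=\tfrac{c_0}2\,\E|\ip wG|,\qquad c_0\coloneqq2/\E|G_1|=2.506\ldots
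\end{equation}

\begin{proposition}\label{upper}
Let $p,p'$ be families over the same space whose intensities have $\|\cdot\|_r\le1$. If $\Gamma(p,p')\le\eps$, then $\dist(p,p')\le3\sqrt d\,\Phi_r(\eps)$.
\end{proposition}

\begin{proof}
Fix $u$ and $t>0$. Let $\bar p_u\coloneqq\frac12(p_u+p_u')$, and let $\Gamma_u$ be the integrand of $\Gamma(p,p')$. Apply Lemma \ref{mid} to $p_u,p_u'$ with $N\sim\beta_{te}$. By \eqref{omega} and homogeneity,
\[
\tfrac t2\,\E|\ip{Y_1-Y_0}e|\le\Gamma_u+\|\bar p_u\|_r\,\omega_r(t)\qquad\text{for all unit vectors }e.
\]
Using \eqref{c0} and $\E|G|\le\sqrt d$, we obtain
\[
t\,W_1(p_u,p'_u)\le t\,\E|Y_1-Y_0|\le3\sqrt d\,\big(\Gamma_u+\|\bar p_u\|_r\,\omega_r(t)\big).
\]
Since $\int\|\bar p_u\|_r\,d\lambda\le1$ by Jensen's inequality, it remains to integrate and to minimize over $t$.
\end{proof}

\subsection{Construction of distant near-optimizers}

A \emph{splitting} consists of a unit vector $e$ and random variables $(Z,Y_0,Y_1)$ such that $Z\sim q$, $\ip e{Y_1-Y_0}\ge0$ a.s., and $\rho\coloneqq\frac12(\Law Y_0+\Law Y_1)$ satisfies $\|\rho\|_r\le1$. Its \emph{width} and its \emph{loss} are the non-negative numbers
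\[
M\coloneqq\tfrac12\E\ip e{Y_1-Y_0},\qquad g\coloneqq\MCov(\rho,q)-\tfrac12\E\ip{Y_0+Y_1}Z .
\]
Let $\psi$ attain \eqref{kant} for $\MCov(\rho,q)$, and put $F(y,z)\coloneqq\psi(y)+\psi^*(z)-\ip yz\ge0$. Then
\begin{equation}\label{loss}
\E F(Y_0,Z)+\E F(Y_1,Z)=2g .
\end{equation}

\begin{lemma}\label{split}
For $\eps>0$, the supremum of the widths of splittings with loss at most $\eps$ is at least $\frac12\Phi_r(\eps)$.
\end{lemma}

\begin{proof}
Let $c$ exceed this supremum and put $t\coloneqq\eps/c$. Every splitting satisfies $tM-g\le\eps$. This is clear if $g\le\eps$. If $g>\eps$, multiplying $Y_0,Y_1$ by $\eps/g$ gives a splitting with loss $\eps$, so $M\eps/g\le c$, that is, $tM\le g$.

Now let $\|\rho\|_r\le1$ and $|e|=1$. Choose $Z\sim q$, an independent fair sign $\xi$, and $Y\sim\rho$ optimally coupled with $Z+t\xi e$. The conditional laws of $(Z,Y)$ given $\xi=-1$ and given $\xi=1$ both have first marginal $q$. Gluing them gives a triple $(Z,Y_0,Y_1)$ with $\frac12(\Law Y_0+\Law Y_1)=\rho$ and
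\[
\MCov(\rho,q*\beta_{te})=\tfrac12\E\ip{Y_0+Y_1}Z+\tfrac t2\E\ip e{Y_1-Y_0}.
\]
Interchange $Y_0$ and $Y_1$ wherever $\ip e{Y_1-Y_0}<0$. This produces a splitting with the same $\rho$ and does not decrease the right-hand side. Therefore $\MCov(\rho,q*\beta_{te})-\MCov(\rho,q)\le tM-g\le\eps$. Thus $\omega_r(t)\le\eps$ and $\Phi_r(\eps)\le2c$.
\end{proof}

A splitting moves barycenters, which the martingale constraint forbids. To get around this, we cut it into $d+1$ pieces and recombine them so that the displacements of the barycenter cancel.

\begin{lemma}\label{constr}
Given a splitting with width $M>0$ and loss $g$, there are $\mu\lc\nu$ with $\|\nu\|_r\le1$ and $g$-optimal $\pi,\pi'\in\MT(\mu,\nu)$ with $\dist(\pi,\pi')\ge M/(2(d+1))$.
\end{lemma}

\begin{proof}
Put $S_i\coloneqq\ip e{Y_i}$ and $m(s)\coloneqq\mathbb P(S_0\le s<S_1)$, so that $\int m(s)\,ds=2M$. Choose $-\infty=s_0<s_1<\dots<s_{d+1}=\infty$ such that $m$ has integral $2M/(d+1)$ over each interval $(s_{j-1},s_j)$. For $0\le k\le d+1$, let $U_k$ be the point of the segment $[Y_0,Y_1]$ with $\ip e{U_k}=(s_k\vee S_0)\wedge S_1$, where $U_k\coloneqq Y_0$ if $S_0=S_1$. Write $p_k\coloneqq\Law(U_k)$. Then
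\begin{equation}\label{tail}
\mathbb P(\ip e{U_k}>s)=\mathbb P(S_0>s)+m(s)\mathbf 1_{\{s<s_k\}} .
\end{equation}

The $d+2$ points $\bary(p_k)$ are affinely dependent. So there are reals $a_k$ with $\sum a_k=0$, $\sum a_k\bary(p_k)=0$ and $\sum|a_k|=2$. Their positive and negative parts define probability measures $p^\pm\coloneqq\sum a_k^\pm p_k$ with a common barycenter. Let $A_j\coloneqq\sum_{k\ge j}a_k$. Since $A_0=A_{d+2}=0$ and $a_k=A_k-A_{k+1}$, we have $\sum_{j=1}^{d+1}|A_j|\ge1$. Projecting onto $e$ and using \eqref{tail}, we find
\[
W_1(p^+,p^-)\ge\sum_{j=1}^{d+1}|A_j|\int_{s_{j-1}}^{s_j}m(s)\,ds\ge\frac{2M}{d+1}.
\]

Let $x_0,x_1$ be the barycenters of
\[
\pi_{x_0}\coloneqq\tfrac12(p_0+p^+),\qquad\pi_{x_1}\coloneqq\tfrac12(p_{d+1}+p^-).
\]
They are distinct because $\ip e{x_1-x_0}=M$. With $\mu\coloneqq\frac12(\delta_{x_0}+\delta_{x_1})$, this defines a martingale transport $\pi$, whose second marginal we call $\nu$. Interchanging $p^+$ and $p^-$ defines $\pi'\in\MT(\mu,\nu)$. As $W_1$ depends only on the difference of its arguments,
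\[
\dist(\pi,\pi')=\tfrac12W_1(p^+,p^-)\ge M/(d+1).
\]
Also $\|\nu\|_r\le2$, since $|U_k|\le|Y_0|\vee|Y_1|$.

The function $F$ is non-negative and convex in $y$, so \eqref{loss} gives $\E F(U_k,Z)\le2g$. Hence
\[
\MCov(p,q)\ge\int\psi\,dp+\int\psi^*\,dq-2g
\]
for $p=p_k$, and by concavity for all mixtures of the $p_k$. By \eqref{kant} we have $P^q(\mu,\nu)\le\int\psi\,d\nu+\int\psi^*\,dq$. Thus $\pi$ and $\pi'$ are $2g$-optimal. A dilation by the factor $\frac12$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{A}}

\begin{proof}
Part (1) is contained in Lemma \ref{duality}.

For (2), by Proposition \ref{upper} it suffices to show that $\Gamma(\pi,\pi')\le\eps$. In case (a) this holds because $\frac12(\pi+\pi')\in\MT(\mu,\nu)$. In case (b), apply \eqref{fy2} to $\frac12(\pi_x+\pi'_x)$ and use that it is an equality for $\pi'_x$. This gives
\[
\Gamma_x\le\tfrac12\Big(\int\psi\,d\pi_x-\varphi^\psi(x)-\MCov(\pi_x,q)\Big),
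\]
whence $\Gamma(\pi,\pi')\le\frac12(\DD(\psi)-J(\pi))\le\eps$.

For (3) we may assume $\Phi_r(\eps)>0$. Lemma \ref{split} provides a splitting with loss at most $\eps$ and width at least $\frac25\Phi_r(\eps)$, to which we apply Lemma \ref{constr}.
\end{proof}

\section{Conditions on the reference measure}

In this section we study $\Phi_r$ near zero and deduce Theorem \ref{B}.

\subsection{Regularity and the convex Fisher constant}

\begin{lemma}\label{reg}
If $q$ is regular, then $\Phi_2(0)=0$. If $q$ is not regular, then \eqref{primal} has two distinct optimizers for some pair with $\|\nu\|_\infty\le1$.
\end{lemma}

\begin{proof}
Suppose $\Phi_2(0)>0$. By Lemma \ref{split} with $r=2$, there are splittings $(e_n,Z_n,Y^n_0,Y^n_1)$ with losses tending to zero and widths at least $\frac13\Phi_2(0)$. Along a subsequence they converge in law to a splitting $(e,Z,Y_0,Y_1)$. The $Y_i^n$ are bounded in $L^2$ and $Z_n\sim q$, so $Y_i^n$ and $\ip{Y^n_i}{Z_n}$ are uniformly integrable. In particular the associated measures satisfy $W_1(\rho_n,\rho)\to0$. Moreover, for every $T>0$,
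\[
|\MCov(\rho_n,q)-\MCov(\rho,q)|\le T\,W_1(\rho_n,\rho)+2\|Z\mathbf 1_{\{|Z|>T\}}\|_{L^2}.
\]
Hence the limit has positive width and zero loss. By \eqref{loss}, both $Y_0$ and $Y_1$ a.s.\ maximize $y\mapsto\ip yZ-\psi(y)$. For large $R$, the event $\{Y_0\ne Y_1,\ |Y_0|\vee|Y_1|\le R\}$ has positive probability. On this event the finite convex function $z\mapsto\sup_{|y|\le R}(\ip yz-\psi(y))$ has two subgradients at $Z$. So $q$ is not regular.

Conversely, let $q$ charge the set where a convex $v\colon\Rd\to\R$ is not differentiable. After changing $v$ outside a large ball and rescaling, we may assume that $v$ is $1$-Lipschitz. For some coordinate vector $e$, the function $\ip e\cdot$ is non-constant on $\partial v(Z)$ with positive probability, where $Z\sim q$. Let $Y_0,Y_1$ be measurable selections of a minimizer and a maximizer of $\ip e\cdot$ on $\partial v(Z)$. This is a splitting for $r=\infty$ with positive width. Its loss vanishes by \eqref{kant}, since $\ip{Y_i}Z=v^*(Y_i)+v(Z)$. Now apply Lemma \ref{constr}.
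\end{proof}

\begin{lemma}\label{heat}
If $I\coloneqq I_r(q)<\infty$ and $\|\rho\|_r<\infty$, then for all $s\ge0$
\[
\MCov(\rho,q*\gamma^s)-\MCov(\rho,q)\le\tfrac s2\,I\,\|\rho\|_r .
\]
\end{lemma}

\begin{proof}
By truncation and \eqref{lip} we may assume that $\rho$ has compact support. Put $q_s\coloneqq q*\gamma^s$ and $m(s)\coloneqq\MCov(\rho,q_s)$. The function $m$ is continuous on $[0,\infty)$. Fix $s>0$. Brenier's theorem provides a convex $v$ with $\nabla v(q_s)=\rho$, and $v$ is Lipschitz because $q_s$ is equivalent to Lebesgue measure. The function $v^*$ attains \eqref{kant} for $\MCov(\rho,q_s)$, and $v*\gamma^u\in\mathcal V$ for $u>0$. For $s'>s$, the heat equation and Jensen's inequality therefore give
\[
m(s')-m(s)\le\int v\,d(q_{s'}-q_s)=\frac12\int_s^{s'}\!\!\int\Delta(v*\gamma^u)\,dq\,du\le\frac I2\int_s^{s'}\|\nabla v\|_{L^r(q_u)}\,du .
\]
The last integrand equals $\|\rho\|_r$ at $u=s$. It is constant in $u>0$ if $r=\infty$. If $r<\infty$ it is continuous, because $\nabla v$ is bounded and $q_u$ is continuous in total variation. So the upper right Dini derivative of $m$ is at most $\frac12I\|\rho\|_r$ on $(0,\infty)$, which proves the claim.
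\end{proof}

\subsection{Proof of Theorem \ref{B}}

\begin{proof}
(1) If $q$ is regular, then $\Phi_r(0)\le\Phi_2(0)=0$ by Lemma \ref{reg}. Uniqueness follows from Theorem \ref{A}(2) with $r=2$ and $\eps=0$, after a dilation. If $q$ is not regular, Lemma \ref{reg} gives two optimizers, and then Theorem \ref{A}(2) forces $\Phi_r(0)>0$.

(2) Let $p,p'$ be as in Proposition \ref{upper}. Lemma \ref{mid} with $N=tG$, together with \eqref{c0} and Lemma \ref{heat}, yields
\[
t\,W_1(p_u,p'_u)\le c_0\big(\Gamma_u+\tfrac12t^2I_r(q)\|\bar p_u\|_r\big).
\]
Integrate and minimize over $t$. Since $\sqrt2\,c_0<4$, we obtain
\begin{equation}\label{upper2}
\Gamma(p,p')\le\eps\quad\Longrightarrow\quad\dist(p,p')\le4\sqrt{I_r(q)\,\eps}.
\end{equation}
The premise was verified in the proof of Theorem \ref{A}(2), so \eqref{sqrt} follows.

For the density we imitate the transport proof of the isoperimetric inequality. Let $h\ge0$ be continuous with compact support, and such that $\int h^d\,dz$ is the volume of the unit ball. There is a $1$-Lipschitz convex $v$ whose gradient maps $h^d\,dz$ to Lebesgue measure on that ball. Its Alexandrov Hessian satisfies $\det D^2v=h^d$ a.e.\ on $\{h>0\}$ by \cite[Theorem 4.4]{McC97}. By the arithmetic-geometric mean inequality, $\Delta v\ge d\cdot h$ as distributions. Testing $I_r(q)$ with $v*\gamma^s$ and letting $s\downarrow0$ gives $\int h\,dq\le I_r(q)/d$. Thus integration against $q$ is bounded for the $L^d$-norm, as required.

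(3) Let $v\in\mathcal V$ with $\|\nabla v\|_{L^r(q)}\le1$, and let $|e|=1$. The measure $\rho\coloneqq\nabla v(q*\beta_{te})$ satisfies $\|\rho\|_r\le1+O(t)$, and $v^*$ attains \eqref{kant} for $\MCov(\rho,q*\beta_{te})$. Hence
\[
\int v\,d(q*\beta_{te}-q)\le\MCov(\rho,q*\beta_{te})-\MCov(\rho,q)\le(1+O(t))\,\omega_r(t).
\]
The left-hand side is $\frac12t^2\int\partial_e^2v\,dq+o(t^2)$. Averaging over an orthonormal basis and taking the supremum over $v$, we find $\liminf_{t\downarrow0}\omega_r(t)/t^2\ge I_r(q)/(2d)$.

Let $0<c<I_r(q)/(2d)$, and choose $t_0>0$ with $\omega_r(t)\ge ct^2$ on $[0,t_0]$. The function $\omega_r$ vanishes at $0$. It is convex, being a supremum of the affine functions $t\mapsto\E\ip Y{Z+t\xi e}-\MCov(\Law Y,q)$. So $\omega_r(t)/t\ge ct_0$ for $t\ge t_0$. It follows that $\Phi_r(\eps)\ge\min\{2\sqrt{c\eps},\,ct_0\}$, which proves (3).

The final assertion follows from (2), (3) and Theorem \ref{A}(3).
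\end{proof}

\section{Stability on the real line}

Throughout this section $d=1$, $q$ is atomless and $R>0$. We first prove \eqref{line} for finitely supported marginals.

\subsection{A matrix formulation}

Let $\mu,\nu,\mu',\nu'$ have finite support. Partition $(0,1)$ into intervals of lengths $m_1,\dots,m_n>0$ on which $Q_\mu$ and $Q_{\mu'}$ take constant values $x_i$ and $x_i'$. Choose a grid $y_0<\dots<y_N$ containing the supports of $\nu$ and $\nu'$, and put $\ell_j\coloneqq y_j-y_{j-1}$.

Probability measures $p$ on the grid correspond to non-increasing vectors in $[0,1]^N$ through $s_j=p([y_j,\infty))$. As $Q_p(w)=y_0+\sum_j\ell_j\mathbf 1_{\{w>1-s_j\}}$, we have $W_1(p,p')=\sum_j\ell_j|s_j-s'_j|$ and
\[
\bary(p)=y_0+\sum_j\ell_js_j,\qquad\MCov(p,q)=y_0\bary(q)+\sum_j\ell_jH(s_j),
\]
where $H(s)\coloneqq\int_{1-s}^1Q_q(w)\,dw$. Since $q$ is atomless, $Q_q$ is strictly increasing and $H$ is strictly concave. In particular, for $0\le a<b\le1$, weights $w,w'>0$ and small $\tau>0$,
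\begin{equation}\label{exch}
wH(a+\tau/w)+w'H(b-\tau/w')>wH(a)+w'H(b).
\end{equation}
Let $\mathcal S$ be the set of all matrices $s\in[0,1]^{n\times N}$, monotone or not, such that for all $i$ and $j$
\[
y_0+\sum_j\ell_js_{ij}=x_i,\qquad\sum_im_is_{ij}=\nu([y_j,\infty)).
\]
Put $\hat s_{ij}\coloneqq\hat\pi_{x_i}([y_j,\infty))$. Define $\mathcal S'$ and $\hat s'$ likewise from the second pair.

\begin{lemma}\label{matrix}
The matrix $\hat s$ maximizes $\mathcal H(s)\coloneqq\sum_{i,j}m_i\ell_jH(s_{ij})$ over $\mathcal S$, and $\hat s'$ maximizes it over $\mathcal S'$.
\end{lemma}

\begin{proof}
Clearly $\hat s\in\mathcal S$. Let $s$ be a maximizer, and suppose that $s_{ij}<s_{i,j+1}$. The weighted column sums are non-increasing in $j$, so $s_{kj}>s_{k,j+1}$ for some $k$. Raise the entries $(i,j)$ and $(k,j+1)$ and lower the entries $(i,j+1)$ and $(k,j)$, changing an entry $(i',j')$ by the amount $\tau/(m_{i'}\ell_{j'})$. For small $\tau$ the new matrix lies in $\mathcal S$, and $\mathcal H$ has increased by \eqref{exch}. This is impossible.

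So the rows of $s$ encode measures $p_i$ with barycenters $x_i$ and $\sum m_ip_i=\nu$. By Lemma \ref{duality}, $\sum m_i\MCov(p_i,q)\le J(\hat\pi)$, that is, $\mathcal H(s)\le\mathcal H(\hat s)$.
\end{proof}

\subsection{Ordering rows and columns}

Put $g\coloneqq\hat s-\hat s'$. The next estimate uses only the sign pattern of $g$, which is why its constant does not depend on $q$.

\begin{lemma}\label{block}
Let $B$ be a non-empty set of columns, $L\coloneqq\sum_{j\in B}\ell_j$ and $h_i\coloneqq\max_{j\in B}|g_{ij}|$. Then
\[
\Big(\sum_i\sum_{j\in B}m_i\ell_j|g_{ij}|\Big)^2\le2L\eta\sum_im_ih_i .
\]
\end{lemma}

\begin{proof}
On the disjoint union of all rows and all columns, draw an arrow $i\to j$ if $g_{ij}>0$ and an arrow $j\to i$ if $g_{ij}<0$. Suppose there is a simple directed cycle. For each of its edges, move $\hat s_{ij}$ and $\hat s'_{ij}$ towards each other, each by $\tau/(m_i\ell_j)$. Every vertex of the cycle meets one edge of each sign, so for small $\tau$ the new matrices lie in $\mathcal S$ and $\mathcal S'$. By \eqref{exch} the sum of their $\mathcal H$-values has increased, contrary to Lemma \ref{matrix}.

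The graph is therefore acyclic, and its vertices have a total order $\prec$ with
\[
g_{ij}>0\ \Longrightarrow\ j\prec i,\qquad g_{ij}<0\ \Longrightarrow\ i\prec j .
\]
For a row $i$ and a column $j$ define
\[
\theta_i\coloneqq-\frac L2+\sum_{k\in B,\ k\prec i}\ell_k,\qquad
\vartheta_j\coloneqq-\frac L2+\sum_{k\in B,\ k\prec j}\ell_k+\frac{\ell_j}2\mathbf 1_B(j).
\]
These numbers lie in $[-L/2,L/2]$ and are non-decreasing along $\prec$. So $g_{ij}(\theta_i-\vartheta_j)\ge0$ for all $i,j$, and the constraints give
\begin{equation}\label{test}
\sum_{i,j}m_i\ell_j|g_{ij}|\,|\theta_i-\vartheta_j|
=\sum_im_i\theta_i(x_i-x_i')-\sum_j\ell_j\vartheta_j\,(\nu-\nu')([y_j,\infty))\le\frac{L\eta}2 .
\end{equation}

Fix a row $i$ with $h_i>0$, and put $G_i\coloneqq\sum_{j\in B}\ell_j|g_{ij}|$. The intervals of length $\ell_j$ centered at $\vartheta_j$, $j\in B$, tile $[-L/2,L/2]$, and none has $\theta_i$ in its interior. Let $f$ equal $|g_{ij}|$ on the $j$-th interval and zero elsewhere. Then $0\le f\le h_i$ and $\int f=G_i$. Under these two conditions $\int f(t)|t-\theta_i|\,dt$ is smallest when $f=h_i$ on the interval of length $G_i/h_i$ centered at $\theta_i$. Hence
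\[
\sum_{j\in B}\ell_j|g_{ij}|\,|\theta_i-\vartheta_j|=\int f(t)\,|t-\theta_i|\,dt\ge\frac{G_i^2}{4h_i}.
\]
With \eqref{test} we get $\sum_{h_i>0}m_iG_i^2/h_i\le2L\eta$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{C}}

\begin{proof}
\emph{Finite supports.} Choose the grid with endpoints $\pm2^{k_0}R$, for some large $k_0$, and containing all points $\pm2^kR$ with $0\le k\le k_0$. Identify column $j$ with the cell $[y_{j-1},y_j]$. The left-hand side of \eqref{line} equals $\sum_{i,j}m_i\ell_j|g_{ij}|$. By Lemma \ref{block} and $h_i\le1$, the cells in $[-R,R]$ contribute at most $2\sqrt{R\eta}$.

For the cells in $[2^kR,2^{k+1}R]$ we have $L=2^kR$ and $h_i\le(\hat\pi_{x_i}+\hat\pi'_{x'_i})((2^kR,\infty))$. For their mirror images, using $1-\hat s$ and $1-\hat s'$, we have $h_i\le(\hat\pi_{x_i}+\hat\pi'_{x'_i})((-\infty,-2^kR))$. By Chebyshev's inequality, the two corresponding values of $\sum m_ih_i$ add up to at most $2\cdot4^{-k}$. So these two blocks together contribute at most $\sqrt{8\cdot2^{-k}R\eta}$. Since $2+\sqrt8/(1-2^{-1/2})<12$, this proves \eqref{line}.

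\smallskip
\emph{General marginals.} Take $(X,Y)\sim\hat\pi$ and $Z\sim q$ independent of $X$ with $\E[YZ]=P^q(\mu,\nu)$. Choose finite $\sigma$-algebras $\mathcal F_n\subset\mathcal G_n$ increasing to $\sigma(X)$ and $\sigma(X,Y)$. Then $X_n\coloneqq\E[X\,|\,\mathcal F_n]$ and $Y_n\coloneqq\E[Y\,|\,\mathcal G_n]$ form a martingale and converge to $X$ and $Y$ in $L^2$. Their laws $\mu_n\lc\nu_n$ have finite support, $\|\nu_n\|_2\le R$, and
\[
\liminf_nP^q(\mu_n,\nu_n)\ge\lim_n\E[Y_nZ]=P^q(\mu,\nu).
\]

Let $\hat\pi^n$ be the optimizer for $(\mu_n,\nu_n)$, and let $T_n(u,\cdot)$ be the quantile function of $\hat\pi^n_{Q_{\mu_n}(u)}$. By the first step, $(T_n)$ is a Cauchy sequence in $L^1((0,1)^2)$. It is bounded in $L^2$, so it also converges weakly in $L^2$ to its limit $T$. Let $p_u$ be the law of $T(u,\cdot)$. This family has intensity $\nu$ and barycenters $Q_\mu(u)$, and
\[
J(p)\ge\iint T(u,w)\,Q_q(w)\,dw\,du=\lim_nP^q(\mu_n,\nu_n)\ge P^q(\mu,\nu).
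\]
Put $\hat p_u\coloneqq\hat\pi_{Q_\mu(u)}$. Lemma \ref{duality} gives $\Gamma(p,\hat p)\le0$. Since $q$ is regular, Proposition \ref{upper} and Lemma \ref{reg} show, after a dilation, that $p=\hat p$ a.e. Thus
\[
\int_0^1W_1\big(\hat\pi^n_{Q_{\mu_n}(u)},\hat\pi_{Q_\mu(u)}\big)\,du\le\|T_n-T\|_{L^1}\to0 .
\]
Approximating $(\mu',\nu')$ in the same way, we obtain \eqref{line} in the limit. The bound on $\AW$ follows because $W_1(\mu,\mu')\le\min\{\eta,2R\}\le\sqrt{2R\eta}$.

\smallskip
\emph{Sharpness.} We may center $q$; then $c\coloneqq\MCov(\beta_1,q)>0$. Let $\mu=\nu=\mu'$ be uniform on $\{\frac1n,\dots,\frac{n-1}n\}$ and let $\nu'\coloneqq\mu*\beta_{1/n}$. We can take $R=1$, and $\eta=1/(n(n-1))$. Clearly $\hat\pi_x=\delta_x$, and the kernel $\delta_x*\beta_{1/n}$ shows that $P^q(\mu',\nu')\ge c/n$.

An optimal triple $(X,Y,Z)$ for $(\mu',\nu')$ satisfies $\E(Y-X)^2=\E Y^2-\E X^2=n^{-2}$. Choose $a>0$, depending only on $q$, with $\|Z\mathbf 1_{\{|Z|>a\}}\|_{L^2}\le c/2$. Then
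\[
\frac cn\le\E[(Y-X)Z]\le a\,\E|Y-X|+\frac c{2n}.
\]
By the triangle inequality, $\AW(\hat\pi,\hat\pi')\ge\E|Y-X|\ge c/(2an)$, which is of order $\sqrt\eta$.
\end{proof}

\section{Stability in higher dimensions}

In this section $q$ is centered and all initial marginals are concentrated on $K$.

\subsection{The price of the martingale constraint}

The argument for the first lemma is that of \cite{CMS25} and \cite[Lemma 2.7]{BHP26}. We include it for completeness.

\begin{lemma}\label{kap}
We have $|\kappa(\mu,\nu)-\kappa(\mu',\nu')|\le W_1(\mu,\mu')+W_1(\nu,\nu')$. Under strict irreducibility, $\kappa(\mu,\nu)>0$.
\end{lemma}

\begin{proof}
In \eqref{kappa}, replace $f$ by the supremum of its supporting affine functions at points of $K$. This does not increase $f$, and it preserves $f$ and $\partial f$ on $K$. Subtracting an affine function with slope in $\partial f(K)$, we see that the infimum may be restricted to $1$-Lipschitz $f$ with $f(0)=0$. The first claim follows.

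Assume strict irreducibility and $\kappa(\mu,\nu)=0$. A minimizing sequence $(f_n)$ of such functions has a subsequence converging locally uniformly to some $f$ with $\int f\,d(\nu-\mu)=0$. For a Borel selection $a(x)\in\partial f(x)$ put
\[
D(x,y)\coloneqq f(y)-f(x)-\ip{a(x)}{y-x}\ge0 .
\]
Then $D=0$ a.e.\ under every element of $\MT(\mu,\nu)$. As $D$ is $2$-Lipschitz in $y$, irreducibility forces $D(\cdot,y)=0$ $\mu$-a.e.\ for each $y\in\supp\nu$. By separability there is $x$ such that $D(x,\cdot)$ vanishes on $\supp\nu$, and hence on its convex hull. So $f$ is affine near $K$. This gives $\diam\partial f_n(K)\to0$ along the subsequence, a contradiction.
\end{proof}

\begin{lemma}\label{pen}
Let $\kappa\coloneqq\kappa(\mu,\nu)>0$. If a family $p$ has intensity $\nu$ and $u\mapsto x_u$ has law $\mu$, then
\[
J(p)\le P^q(\mu,\nu)\Big(1+\frac1\kappa\int|\bary(p_u)-x_u|\,\lambda(du)\Big).
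\]
\end{lemma}

\begin{proof}
Let $\psi\in\mathcal C$. The convex function $\psi^*\star q$ is finite, and it dominates $\psi^*$ since $q$ is centered. So $\varphi\coloneqq\varphi^\psi$ is finite and convex with $\varphi\le\psi$. By \eqref{kappa},
\[
\kappa\diam\partial\varphi(K)\le\int\varphi\,d(\nu-\mu)\le\DD(\psi).
\]
Select $a_u\in\partial\varphi(x_u)$ measurably, so that $(\psi^*\star q)(a_u)=\ip{a_u}{x_u}-\varphi(x_u)$. Fix $\bar a\in\partial\varphi(K)$. Since $x_u-\bary(p_u)$ has mean zero, integrating \eqref{fy} gives
\[
J(p)\le\DD(\psi)+\int\ip{a_u-\bar a}{x_u-\bary(p_u)}\,\lambda(du).
\]
Use $|a_u-\bar a|\le\DD(\psi)/\kappa$ and take the infimum over $\mathcal C$.
\end{proof}

\subsection{Proof of Theorem \ref{D}}

\begin{proof}
\emph{The estimate.} Write $P,P'\in[0,b]$ for the two optimal values. Regard $p=\hat\pi_x$ and $p'=\hat\pi'_{x'}$ as families over a $W_1$-optimal coupling $\lambda(dx,dx')$ of $\mu$ and $\mu'$. Compose $p'$ with the kernel of a $W_k$-optimal coupling from $\nu'$ to $\nu$. This gives a family $\tilde p$ with intensity $\nu$ and $\int W_k(\tilde p,p')\,d\lambda\le W_k(\nu,\nu')$. Therefore, using \eqref{lip},
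\[
\int|\bary(\tilde p)-x|\,d\lambda\le\eta,\qquad J(\tilde p)\ge P'-b\eta .
\]
By Lemma \ref{kap}, $\kappa(\mu',\nu')\ge\kappa/2$. The same construction with the two pairs interchanged, followed by Lemma \ref{pen}, thus yields $P-b\eta\le P'+2b\eta/\kappa$. Now apply Lemma \ref{pen} to $\frac12(p+\tilde p)$:
\[
\Gamma(p,\tilde p)\le P+\frac{b\eta}{2\kappa}-\frac P2-\frac{P'-b\eta}2\le b\eta+\frac{3b\eta}{2\kappa}\le\eps .
\]
Since $\AW(\hat\pi,\hat\pi')\le\eta+\dist(p,\tilde p)$, the two bounds follow from Proposition \ref{upper} and \eqref{upper2}.

\smallskip
\emph{Sharpness.} Let $d\ge2$ and let $q$ have density $\prod_if(z_i)$, where $f(s)\coloneqq(3-|s|)^+/9$. Then $I_\infty(q)<\infty$. For small $|m|$ put
\[
v_m(z)\coloneqq\max\big\{|z_1|+(|z_2|-1)^+,\ mz_2\big\}+\sum_{i\ge3}|z_i|,\qquad
p^m_\pm\coloneqq\nabla v_m(\pm e_2+\cdot)(q),
\]
where $e_2$ is the second coordinate vector. Let $x^m_\pm\coloneqq\bary(p^m_\pm)$, and let $\mu_m,\nu_m$ be the marginals of $\pi^m\coloneqq\frac12\sum_\pm\delta_{x^m_\pm}\otimes p^m_\pm$. A fixed dilation, which we suppress, achieves $\|\nu_m\|_\infty\le1$.

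Both measures $p^0_\pm$ have support $\{\pm1\}\times\{-1,0,1\}\times\{\pm1\}^{d-2}$. Hence $(\mu_0,\nu_0)$ is irreducible, and $x^0_\pm$ are interior points of $[-1,1]^d$. They are distinct, as their second coordinates have opposite signs. Let $K$ be a compact neighborhood of them inside the open cube. By Lemma \ref{kap}, $\kappa(\mu_m,\nu_m)$ is bounded away from zero for small $|m|$. The transport $\pi^m$ is generated by $v_m^*$, which is finite on the finite set $\supp\nu_m$. So $J(\pi^m)=\DD(v_m^*)$ by equality in \eqref{fy2}, and $\pi^m$ is optimal.

Let $m>0$. Under $\delta_{e_2}*q$ and $\delta_{-e_2}*q$, outside a set of probability $O(m^2)$, the gradient $\nabla v_{\pm m}$ differs from $\nabla v_0$ exactly on
\[
T_\pm\coloneqq\{z\colon|z_1|<\pm mz_2<m\}.
\]
There its first two coordinates change from $(\operatorname{sign}z_1,0)$ to $(0,\pm m)$. The sets $T_\pm$ have the same mass under $\beta_{e_2}*q$, and this mass is $O(m)$. Hence $W_1(\nu_m,\nu_{-m})=O(m^2)$. All barycenters lie on the second axis by symmetry, and they move by $O(m^2)$. So the pairs $(\mu_m,\nu_m)$ and $(\mu_{-m},\nu_{-m})$ have $\eta=O(m^2)$. On the other hand,
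\[
\int|y_1|\,d(p^{-m}_+-p^m_+)=2mf(0)\int_0^1s\big(f(s-1)-f(s+1)\big)\,ds+O(m^2)=\frac{4m}{81}+O(m^2).
\]
This bounds $W_1(p^m_+,p^{-m}_+)$ from below, and by symmetry also $W_1(p^m_-,p^{-m}_-)$. As $x^m_\pm$ and $x^{-m}_\mp$ stay apart, $\AW(\pi^m,\pi^{-m})\ge4m/81-O(m^2)$. This is at least a constant multiple of $\sqrt\eta$.
\end{proof}

{\footnotesize
\begin{thebibliography}{BBHK20}

\bibitem[AM26]{AM26} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351.

\bibitem[Bar10]{Bar10} A.~Barvinok. On the number of matrices and a random matrix with prescribed row and column sums and 0--1 entries. \emph{Adv. Math.} 224, 2010.

\bibitem[BBHK20]{BBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48, 2020.

\bibitem[BBST23]{BBST23} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\Rd$. arXiv:2306.11019.

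\bibitem[BHP26]{BHP26} M.~Beiglb\"ock, M.~Hasenbichler and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758.

\bibitem[BJ22]{BJ22} M.~Br\"uckerhoff and N.~Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27, 2022.

\bibitem[BJMP23]{BJMP23} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti and G.~Pammer. Stability of the weak martingale optimal transport problem. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem[CDM24]{CDM24} G.~Carlier, A.~Delalande and Q.~M\'erigot. Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188, 2024.

\bibitem[CMS25]{CMS25} G.~Carlier, H.~Malamut and M.~Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. Preprint, 2025.

\bibitem[Dal09]{Dal09} B.~van Dalen. Stability results for uniquely determined sets from two directions in discrete tomography. \emph{Discrete Math.} 309, 2009.

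\bibitem[DM23]{DM23} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023.

\bibitem[Erc26]{Erc26} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228.

\bibitem[For26]{For26} W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

\bibitem[Gig11]{Gig11} N.~Gigli. On the inverse implication of Brenier--McCann theorems and the structure of $(\PP_2(M),W_2)$. \emph{Methods Appl. Anal.} 18, 2011.

\bibitem[LM24]{LM24} H.~Lyu and S.~Mukherjee. Large random matrices with given margins. arXiv:2407.14942.

\bibitem[Mar26]{Mar26} A.~Marini. $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920.

\bibitem[McC97]{McC97} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

\bibitem[MW26]{MW26} F.~Mattesini and J.~Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

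\bibitem[Rys57]{Rys57} H.~J.~Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9, 1957.

\bibitem[Tsc24]{Tsc24} B.~Tschiderer. $q$-Bass martingales. arXiv:2402.05669, February 2024.

\bibitem[Vil03]{Vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Zaj79]{Zaj79} L.~Zaj\'\i\v cek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.} 29, 1979.

\end{thebibliography}}

\end{document}
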